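# The Uniform Hardcore Lemma via Counting Overflows

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the uniform hard-core lemma of Barak, Hardt and Kale [2], with all of its parameters. The lemma starts from an algorithm that predicts a boolean function with advantage $\gamma$ on every measure of density at least $\delta$. It efficiently finds $O(\gamma^{-2}\log\frac1\delta)$ such predictors whose majority errs on at most a $\delta$ fraction of the inputs.

Our algorithm tests once per round whether the density of its measure is high or low. If it is high, the correctly predicted inputs lose weight. If it is low, the wrongly predicted inputs gain weight, except that an input whose weight is already 1 *overflows*. The average input overflows rarely, while every input on which the majority errs overflows often, so Markov's inequality gives the lemma. The proof uses no projection, divergence or regret bound, and the only result it quotes is the Chernoff bound.

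## 1 Introduction

Impagliazzo's hard-core lemma [9] says that if every small circuit fails to compute $f:\{0,1\}^n\to\{0,1\}$ on a noticeable fraction of the inputs, then there is a large set on which somewhat smaller circuits can do little better than guess. It is a standard tool in hardness amplification.

Constructive proofs argue in the opposite direction. They take a weak predictor for each of a sequence of dense measures and combine these predictors into an accurate one. As Klivans and Servedio [12] pointed out, this is *boosting* [6], with the added constraint that the measures must stay dense. The lemma is called *uniform* when one efficient algorithm carries out the construction for all input lengths. Such an algorithm has no time to inspect all $2^n$ weights, so it knows the density of its own measure only approximately.

Holenstein [8] proved a uniform lemma in which the number of weak predictors is polynomial in $1/\delta$. Barak, Hardt and Kale [2], extending work of Kale [11], made this dependence logarithmic. Their algorithm follows each multiplicative update with an approximate Bregman projection onto the dense measures. In this paper we replace the projection by a choice between two updates, and its analysis by a count.

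### 1.1 Our Result

A *measure* is a map $M:\{0,1\}^n\to[0,1]$, and its *density* $\mu(M)$ is its average value. We write $x\sim M$ when $x$ is drawn with probability proportional to $M(x)$. The following is Theorem 1.1 of [2], with the cost of a round made explicit.

**Theorem 1.1.** *Let $f_n:\{0,1\}^n\to\{0,1\}$ for $n\in\mathbb N$, let $\delta=\delta(n)$ and $\gamma=\gamma(n)$ lie in $(0,1)$, and let $0<\eta\le\frac12$. Assume that an algorithm $A$, whenever its oracle is a measure $M$ on $\{0,1\}^n$ with $\mu(M)\ge\delta$, outputs a circuit $C$ of size at most $s(n)$ with*
$$\Pr_{x\sim M}[C(x)=f_n(x)]\ge\tfrac12+\gamma .$$
*Then some algorithm $B$ with oracle $f_n$ outputs, with probability at least $1-\eta$, a circuit $C'$ that agrees with $f_n$ on at least a $1-\delta$ fraction of the inputs. Moreover:*

1. *$B$ runs for $T=O(\frac1{\gamma^2}\log\frac1\delta)$ rounds. A round consists of one call to $A$ and $O(\frac1{\delta\gamma^2}\log\frac T\eta)$ evaluations of the measure handed to $A$. In particular, it takes time $O(n\cdot\log\frac1\eta\cdot\frac1\delta\cdot\frac1{\gamma^4}\cdot S)$, where $S$ is the cost of simulating $A$.*
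2. *$C'$ is the majority of the $T$ circuits returned by $A$.*

The conventions are those of the proof in [2]: the density hypothesis is a lower bound, $B$ is given the parameters, and arithmetic on weights has unit cost.

Our contribution is the proof. The argument in [2] quotes Bregman's theorem and identifies the projection through its optimality conditions. It then approximates the projection by a noisy binary search and proves a regret bound that tolerates the approximation. Later treatments with the same number of rounds reorganize this argument but keep the projections and the regret analysis. They include the uniform min-max theorem of Vadhan and Zheng [17], the framework of Naghibi and Pfister [14], and the lazy projections of Bun, Carmosino and Sorrell [3] and of Abbas, Chen, Nguyen and de Wolf [1]. Our proof has none of these steps. It also estimates densities to relative error $\Theta(\gamma)$ where [2] uses $\Theta(\gamma^2)$, a saving obtained by other means in [1].

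Arguments without projections were known for weaker statements. The boosting algorithms of Impagliazzo [9] and Servedio [16] use $O(1/(\delta^2\gamma^2))$ and $O(1/(\delta\gamma^2))$ rounds, respectively. The bound for the recent online booster of Noarov and Roth [15] is also polynomial in $1/\delta$. Nisan's min-max proof (see [9]) and the duality proof of Gopalan, Prabhakaran and Tankala [7] are short, but duality alone does not supply the algorithm $B$.

Several ingredients of our proof come from earlier work. Raising the weights by one fixed step when the density gets low is Holenstein's idea [8]. Exponential weights capped at 1 appear in MadaBoost [4] and SmoothBoost [16]. Starting all weights near $\delta$ is taken from [2], and our update can be read as the rescale-and-cap update of [2] with the scaling factor restricted to two values. Balancing promotions against demotions, once for the total weight and once for a single weight, follows Littlestone's analysis of Winnow [13]. To our knowledge, the new point is that two scaling factors suffice for the logarithmic bound, and that counting overflows proves it.

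## 2 Overview of the proof

There are two ways to move attention toward the mistakes of a circuit. We can divide the weights of the inputs it gets right by a factor $q>1$, or multiply the weights of the inputs it gets wrong by $q$. After normalization the two are the same, but for a measure they differ. The first may push the density below $\delta$, and the second may push a weight above 1. We use the first when the density is safely above $\delta$. Otherwise we use the second and discard any weight in excess of 1. The density then never falls below $\delta$, so it never has to be restored.

To bound the error we count the discarded weight in two ways. Averaged over all inputs it is small, because the advantage of $A$ makes each decrease of the total weight larger than each increase. At an input where the majority errs it is large, because that weight is raised often and there is room for only $\log_q\frac1\delta$ net steps between $\delta$ and 1. After $O(\gamma^{-2}\log\frac1\delta)$ rounds, the first quantity is less than $\delta$ times the second.

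## 3 Testing the Density of a Measure

We use the Chernoff bound in the following standard form (see [5, Chapter 1]).

**Theorem 3.1 (Chernoff bound).** *Let $Y$ be the average of $k$ independent random variables with values in $[0,1]$ and mean $\mu$, and let $0<d\le a$. If $\mu\le a$, then $\Pr[Y\ge a+d]\le e^{-kd^2/(3a)}$. If $\mu\ge a$, then $\Pr[Y\le a-d]\le e^{-kd^2/(3a)}$.*

Fix $0<\epsilon\le\frac13$. The *density test* averages $M$ over $k$ independent uniform inputs. It answers *high* if the average is at least $(1+2\epsilon)\delta$, and *low* otherwise. We call the answer *valid* if

- it is *high* and $\mu(M)\ge(1+\epsilon)\delta$, or
- it is *low* and $\mu(M)\le(1+3\epsilon)\delta$.

**Lemma 3.1.** *For every measure $M$, the answer is invalid with probability at most $e^{-k\epsilon^2\delta/6}$.*

*Proof.* Put $d=\epsilon\delta$. If $\mu(M)<(1+\epsilon)\delta$, apply the first bound of Theorem 3.1 with $a=(1+\epsilon)\delta$. If $\mu(M)>(1+3\epsilon)\delta$, apply the second with $a=(1+3\epsilon)\delta$. In both cases $a\le2\delta$. For any other density, both answers are valid. $\square$

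## 4 A Uniform Hard-Core Lemma

Write $f=f_n$. We may assume $2^{-n}\le\delta\le\frac12$. Indeed, if $\delta>\frac12$, then a single call to $A$ on the constant measure 1 suffices. If $\delta<2^{-n}$, we replace $\delta$ by $2^{-n}$. The proof below gives error strictly less than $\delta$, which in that case means no error at all.

The algorithm $B$ is shown in Figure 1. Its parameters are
$$\epsilon=\frac\gamma3,\qquad q=1+\epsilon,\qquad \ell=\Big\lfloor\log_q\frac1\delta\Big\rfloor,\qquad T=\Big\lceil\frac{2(\ell+1)}\gamma\Big\rceil,\qquad k=\Big\lceil\frac6{\epsilon^2\delta}\ln\frac T\eta\Big\rceil .$$
The choice of $\ell$ gives $\delta\le q^{-\ell}<q\delta$.

> **Input:** An oracle for $f$ and the algorithm $A$.
>
> Set $M(x)=q^{-\ell}$ for every $x$. For $t=1,\dots,T$:
>
> 1. Call $A$ on $M$ and let $C_t$ be its output.
> 2. Run the density test on $M$ with $k$ fresh samples.
> 3. If the answer is *high* (a **down round**), divide $M(x)$ by $q$ wherever $C_t(x)=f(x)$.
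> 4. If the answer is *low* (an **up round**), multiply $M(x)$ by $q$ wherever $C_t(x)\ne f(x)$. If such an $x$ already has weight 1, it keeps that weight, and we say that $x$ **overflows**.
>
> **Output:** The majority $C'$ of $C_1,\dots,C_T$, with ties broken arbitrarily.

*Figure 1: The algorithm $B$. The measure is stored implicitly, as described in Section 4.1.2.*

Every weight is of the form $q^h$ for an integer $h\le0$, so $M$ is always a measure.

### 4.1 Proof of Theorem 1.1

Conditioned on the past, each test is invalid with probability at most $\eta/T$ by Lemma 3.1. Hence all $T$ answers are valid with probability at least $1-\eta$. We assume from now on that they are, and the rest of the argument is deterministic.

The density starts at $q^{-\ell}\ge\delta$. An up round does not decrease it. A down round begins with density at least $q\delta$ and divides it by at most $q$. So $\mu(M)\ge\delta$ throughout, including after the last round, and every call to $A$ returns a circuit with advantage at least $\gamma$.

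#### 4.1.1 Error Bound

Let $U$ be the number of up rounds, let $V(x)$ be the number of times $x$ overflows, and put
$$\theta=U-\frac T2-\ell .$$
Expectations and probabilities below are over a uniform $x$.

**Claim 1.** $\mathbb E[V(x)]<\delta\theta$. *In particular, $\theta>0$.*

*Proof.* Consider a round that starts with measure $M$. Let $\Delta$ be the change in density, and let $v$ be the fraction of inputs that overflow in this round.

In a down round $v=0$ and $\mu(M)\ge q\delta$, and each correctly predicted input loses an $\epsilon/q$ fraction of its weight. Thus
$$\frac\Delta\epsilon+v=-\frac1q\,\mathbb E\big[M\cdot\mathbf 1_{C_t=f}\big]\le-\Big(\frac12+\gamma\Big)\delta\le\Big(-\frac12-\frac\gamma2\Big)\delta .$$
In an up round $\mu(M)\le(1+\gamma)\delta$. Each wrongly predicted input either gains $\epsilon M(x)$ or has $M(x)=1$ and overflows. Thus
$$\frac\Delta\epsilon+v=\mathbb E\big[M\cdot\mathbf 1_{C_t\ne f}\big]\le\Big(\frac12-\gamma\Big)(1+\gamma)\delta\le\Big(\frac12-\frac\gamma2\Big)\delta .$$
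Add these inequalities over the $T-U$ down rounds and the $U$ up rounds. The terms $v$ sum to $\mathbb E[V]$. The terms $\Delta/\epsilon$ sum to more than $-\delta$, because the density starts below $(1+\epsilon)\delta$ and ends at or above $\delta$. Therefore
$$\mathbb E[V]<\delta\Big(U-\frac T2-\frac{\gamma T}2+1\Big).\tag{4.1}$$
The right side is at most $\delta\theta$, since $\gamma T/2\ge\ell+1$. $\square$

**Claim 2.** *If $R(x)$ of the circuits $C_1,\dots,C_T$ are correct on $x$, then $V(x)\ge U-R(x)-\ell$.*

*Proof.* Write $M(x)=q^h$, and follow the sum of $h$ and the number of overflows of $x$ so far. It rises by 1 in an up round with $C_t(x)\ne f(x)$, falls by 1 in a down round with $C_t(x)=f(x)$, and is otherwise unchanged. In every case it changes by
$$\mathbf 1[\text{round }t\text{ is up}]-\mathbf 1[C_t(x)=f(x)].$$
It starts at $-\ell$, so it ends at $U-R(x)-\ell$. The claim follows because $h\le0$. $\square$

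If $C'(x)\ne f(x)$, then $R(x)\le T/2$, and Claim 2 gives $V(x)\ge\theta$. By Markov's inequality and Claim 1,
$$\Pr[C'(x)\ne f(x)]\le\frac{\mathbb E[V]}\theta<\delta .$$

#### 4.1.2 Running time

Since $\ln q\ge\epsilon/(1+\epsilon)\ge\gamma/4$ and $\delta\le\frac12$, the number of rounds is
$$T\le\frac8{\gamma^2}\ln\frac1\delta+\frac2\gamma+1=O\Big(\frac1{\gamma^2}\log\frac1\delta\Big).$$

The algorithm stores only the circuits and the answers of the tests. To evaluate the current $M(x)$, it queries $f(x)$, evaluates the stored circuits on $x$, and replays the updates on the integer $h$. A round therefore consists of one call to $A$ and $k=O(\frac1{\delta\gamma^2}\log\frac T\eta)$ evaluations of $M$.

The cost $S$ of simulating $A$ includes answering its oracle queries, of which we count at least one. So one evaluation of $M$ costs $O(S)$, and a round costs $O(kS)$. (After an invalid test, $A$ may be called outside its promise. We abort if it exceeds its time bound.) Since $\delta\ge2^{-n}$, we have $T=O(n/\gamma^2)$, and so
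$$kS=O\Big(\frac S{\delta\gamma^2}\log\frac n{\gamma\eta}\Big)=O\Big(\frac{nS}{\delta\gamma^4}\log\frac1\eta\Big).$$
Theorem 1.1 follows. $\square$

### 4.2 Halving the error

Barak, Hardt and Kale also note that the error can be reduced to $\delta/2$ by invoking a construction of Holenstein [8]. The two claims give this directly, with a threshold gate in place of the majority. Together they bound the hinge loss of the vote, and a random threshold errs with probability at most half of that loss. This rounding step is known [8, 10], and its role in the hard-core lemma is explained in [7].

Run Figure 1 with $T$ doubled and $k$ adjusted accordingly. Now $\gamma T/4\ge\ell+1$, and $\theta\le T/2$ always holds. So (4.1) gives
$$\mathbb E[V]<\delta\Big(\theta-\frac{\gamma T}4\Big)\le\Big(1-\frac\gamma2\Big)\delta\theta .$$
Let $C'_\tau$ output 1 when more than $T/2+\tau$ of the circuits do, and put $m(x)=R(x)-T/2$. If $f(x)=1$, then $C'_\tau$ errs on $x$ exactly when $\tau\ge m(x)$. If $f(x)=0$, it errs exactly when $-\tau>m(x)$. For $\tau$ uniform in $[-\theta,\theta]$, either event has probability at most
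$$\frac{\max(0,\theta-m(x))}{2\theta}\le\frac{V(x)}{2\theta},$$
where the inequality is Claim 2. Averaging over $x$ shows that some $C'_\tau$ has error less than $(1-\frac\gamma2)\frac\delta2$.

There are at most $T+2$ distinct threshold circuits. We output one with the fewest mistakes on $O(\frac1{\delta\gamma^2}\log\frac T\eta)$ fresh uniform inputs. Apply Theorem 3.1 with $d=\gamma\delta/8$ and take a union bound. With probability at least $1-\eta$, the circuit found above has empirical error below $(1-\frac\gamma4)\frac\delta2$, while every candidate whose true error exceeds $\frac\delta2$ has empirical error above that value. The output therefore has error at most $\delta/2$ with probability at least $1-2\eta$.

## References

[1] Amira Abbas, Yanlin Chen, Tuyen Nguyen, and Ronald de Wolf. QuantumBoost: A lazy, yet fast, quantum algorithm for learning with weak hypotheses. arXiv:2510.05089, 2025.

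[2] Boaz Barak, Moritz Hardt, and Satyen Kale. The uniform hardcore lemma via approximate Bregman projections. In *Proc. 20th ACM-SIAM SODA*, 2009.

[3] Mark Bun, Marco L. Carmosino, and Jessica Sorrell. Efficient, noise-tolerant, and private learning via boosting. In *Proc. 33rd COLT*, 2020. arXiv:2002.01100.

[4] Carlos Domingo and Osamu Watanabe. MadaBoost: A modification of AdaBoost. In *Proc. 13th COLT*, 2000.

[5] Devdatt P. Dubhashi and Alessandro Panconesi. *Concentration of Measure for the Analysis of Randomized Algorithms*. Cambridge University Press, 2009.

[6] Yoav Freund and Robert E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55(1):119–139, 1997.

[7] Parikshit Gopalan, Manoj Prabhakaran, and Pranay Tankala. Universal hardness from masking channels. arXiv:2611.05296, 2026.

[8] Thomas Holenstein. Key agreement from weak bit agreement. In *Proc. 37th ACM STOC*, 2005.

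[9] Russell Impagliazzo. Hard-core distributions for somewhat hard problems. In *Proc. 36th IEEE FOCS*, 1995.

[10] Adam T. Kalai, Adam R. Klivans, Yishay Mansour, and Rocco A. Servedio. Agnostically learning halfspaces. *SIAM Journal on Computing*, 37(6):1777–1805, 2008.

[11] Satyen Kale. Boosting and hard-core set constructions: a simplified approach. ECCC Report TR07-131, 2007.

[12] Adam R. Klivans and Rocco A. Servedio. Boosting and hard-core set construction. *Machine Learning*, 51(3):217–238, 2003.

[13] Nick Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2(4):285–318, 1988.

[14] Tofigh Naghibi and Beat Pfister. A boosting framework on grounds of online learning. In *Proc. NIPS*, 2014. arXiv:1409.7202.

[15] Georgy Noarov and Aaron Roth. Defensive boosting for online probabilistic forecasting. arXiv:2608.13554, 2026.

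[16] Rocco A. Servedio. Smooth boosting and learning with malicious noise. *Journal of Machine Learning Research*, 4:633–648, 2003.

[17] Salil Vadhan and Colin Jia Zheng. A uniform min-max theorem with applications in cryptography. In *Proc. 33rd CRYPTO*, 2013.
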